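\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A Short Achievability Proof for Centralized Coded Caching of Correlated Contents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centralized coded caching over an error-free shared link is revisited for a library of correlated files. Every subset of the files shares an independent subfile, whose size depends only on the number of files in that subset. Yang and G\"und\"uz gave a delivery rate that is achievable in this model for all demands, in the limit of large files. We give a short and self-contained proof of their theorem, for any numbers of files and users and any cache allocation vector. Their proof needs a combinatorial schedule that serves each requested subfile to each user exactly once. We use one delivery step for every ordering of the relevant files instead, so that symmetry and polynomial interpolation take the place of the schedule. The resulting rate expression is never larger than the original one, and is smaller for some parameters. The price is a finer splitting of the subfiles, which does not affect the rate.
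\end{abstract}

\section{Introduction}

Caching moves part of the traffic of a network away from its busiest hours. In the \textit{placement phase}, the users store data without knowing what they will request. In the \textit{delivery phase}, the server broadcasts what they still need. Maddah-Ali and Niesen \cite{MAN} showed that a suitable placement lets one coded transmission serve several users with different demands. Yu, Maddah-Ali and Avestimehr \cite{YMA} showed that some of these transmissions can be omitted when demands coincide. The linear relations behind this saving are studied further in \cite{WSJTC,MT}.

Further savings are possible when the files overlap. Hassanzadeh et al. \cite{HTLE} compress some files with respect to others. Yang and G\"und\"uz \cite{YG} let every subset of the files share a subfile, and their main result, \cite[Theorem~1]{YG}, is an achievable rate for this model. They divide the delivery into steps. In each step every user obtains one subfile, few distinct subfiles are involved, and the scheme of \cite{YMA} is applied. The steps are generated by a greedy algorithm, which is also used for Gaussian broadcast channels in \cite{YHGE}. For libraries in which all the subfiles are shared by the same number of files, Wan et al. \cite{WTJC} give an interference alignment scheme. They prove it optimal under uncoded placement for distinct demands, and for arbitrary demands in certain parameter ranges.

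In this paper, we give a simpler proof of \cite[Theorem~1]{YG}. The delicate part of the original argument is the schedule. In a special case its existence is Baranyai's factorization theorem \cite{Baranyai}, and the greedy algorithm does not always find it (see Remark~\ref{rem:schedule}). Our observation is that no schedule has to be found. We cut an ordering of the files into consecutive blocks, serve the subfiles indexed by these blocks, and repeat for \textit{every} ordering. By symmetry, a user meets each subfile it needs equally often. If every step carries fresh Reed--Solomon symbols, this count is all that decoding requires.

We first prove the single-step result of \cite{YMA} by a change of variables, and then describe the delivery and compute its rate. Both terms of the rate come from this one lemma, and the cases of more files or more users are treated together. We keep the placement of \cite{MAN}, and from \cite{YG} we keep the grouping of the subfiles and the idea of single-demand steps. Averaging over all orderings is the device of Lubell \cite{Lubell} and Katona \cite{Katona}. Erasure codes such as those of \cite{RS} have been combined with coded multicasting before, e.g., in \cite{MGL}.

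\textit{Notations:} We write $[i:j]$ for $\{i,\ldots,j\}$ and $[j]$ for $[1:j]$. For integers $0\le j<i$, we set $\binom{j}{i}=0$. The field with $2^w$ elements is denoted by $\mathbb{F}_{2^w}$.

\section{System Model}\label{s:model}

We use the model of \cite{YG}. A server holds an independent subfile $\overline{W}_{\mathcal S}$ for each nonempty $\mathcal S\subseteq[N]$. If $|\mathcal S|=l$, this subfile has $F_l$ bits and is called an \textit{$l$-subfile}. File $W_i$, $i\in[N]$, consists of the subfiles with $i\in\mathcal S$, so every file has
\begin{equation}
F=\sum_{l=1}^N\binom{N-1}{l-1}F_l
\end{equation}
bits. Each of $K$ users fills a cache of $MF$ bits before the demands are known. User $k$ then requests $W_{d_k}$, and the demands $\mathbf D=(d_1,\ldots,d_K)$ become known to everyone. The server broadcasts one message over an error-free link, and each user decodes from this message and its cache.

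\begin{Definition}
A rate $R$ is \textit{achievable} if, as $F\to\infty$ with the ratios $F_l/F$ fixed, there are codes that broadcast at most $RF+o(F)$ bits and have vanishing error probability for every $\mathbf D\in[N]^K$.
\end{Definition}

Our codes have zero error. We assume that the subfile lengths are divisible as needed. Otherwise, a bounded number of bits of each subfile can be left uncached and sent uncoded.

A \textit{cache allocation vector} is a vector $\mathbf P=(p_1,\ldots,p_N)\in[0,1]^N$ with
\begin{equation}\label{eq:capacity}
\sum_{l=1}^N\binom Nl p_lF_l\le MF .
\end{equation}
It assigns $p_lF_l$ bits of every cache to each $l$-subfile. Throughout, $t_l\triangleq Kp_l$ and $n\triangleq\min\{N,K\}$.

\section{Coded Caching and Delivery Scheme}\label{s:scheme}

Different values of $l$ are handled separately. We first describe the scheme for one value of $l$ and an integer $t=t_l\in[0:K]$, and then derive the overall rate. For integers $q\ge1$, let
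\begin{equation}\label{eq:rho}
\rho_t(q)\triangleq\frac{\binom{K}{t+1}-\binom{\max\{K-q,0\}}{t+1}}{\binom Kt}.
\end{equation}
This function is nondecreasing in $q$, and $\rho_t(1)=1-t/K$.

\subsection{Caching and Delivery of $l$-subfiles}\label{s:delivery}

\subsubsection{Placement Phase}
As in \cite{MAN}, each $l$-subfile is split into $\binom Kt$ equal parts $\overline W_{\mathcal S}^{\mathcal A}$, indexed by the $t$-subsets $\mathcal A$ of $[K]$. User $k$ stores the parts with $k\in\mathcal A$, which amounts to $tF_l/K=p_lF_l$ bits of each $l$-subfile.

\subsubsection{A Single Delivery Step}
A \textit{packet} $P$ is a string of bits held by the server and split into equal parts $P^{\mathcal A}$, indexed as above, such that user $k$ can compute $P^{\mathcal A}$ from its cache whenever $k\in\mathcal A$. For instance, every $l$-subfile is a packet.

The next lemma is due to \cite{YMA}. The short proof below is a standard change of basis in an exterior algebra over $\mathbb F_2$, and needs no background on such algebras.

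\begin{Lemma}\label{lem:step}
Suppose that each user requests one packet of $b$ bits, that the requests are known to all, and that at most $q$ different packets are requested. Then a broadcast of at most $\rho_t(q)\,b$ bits satisfies all the users.
\end{Lemma}

\begin{proof}
Let $P_k$ be the packet requested by user $k$. Since $\rho_t$ is nondecreasing, we may assume that exactly $q$ packets are requested, and number the users so that these are $P_1,\ldots,P_q$. The bit positions within a part are treated separately, so we may take each part to be one bit, i.e., $b=\binom Kt$.

We compute with polynomials in $y_1,\ldots,y_K$ over $\mathbb F_2$, subject to $y_k^2=0$. The monomials $y_{\mathcal A}=\prod_{k\in\mathcal A}y_k$ form a basis of this ring. Identify a packet $P$ with $\sum_{|\mathcal A|=t}P^{\mathcal A}y_{\mathcal A}$, and let
\begin{equation}
X=\sum_{k=1}^K y_kP_k .
\end{equation}
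For $k\notin\mathcal A$, the coefficient of $y_{\mathcal A\cup\{k\}}$ in $X$ is
\[
P_k^{\mathcal A}+\sum_{j\in\mathcal A}P_j^{(\mathcal A\cup\{k\})\setminus\{j\}},
\]
and user $k$ knows every term of the sum over $j$. Hence it suffices to convey $X$.

For $j\le q$, let $x_j$ be the sum of the $y_k$ over the users $k$ who request $P_j$. For $j>q$, let $x_j=y_j$. Every $y_k$ is a sum of $x_j$'s, and $x_j^2=0$ because the characteristic is two. Thus each packet is a linear combination of the products $x_{\mathcal A}=\prod_{j\in\mathcal A}x_j$ with $|\mathcal A|=t$. It follows that
\[
X=\sum_{j=1}^q x_jP_j
\]
is a linear combination of the products $x_{\mathcal V}$ with $|\mathcal V|=t+1$ and $\mathcal V\cap[q]\neq\emptyset$. The server sends the coefficients of this combination, which are $\binom K{t+1}-\binom{K-q}{t+1}=\rho_t(q)\,b$ bits.
\end{proof}

\subsubsection{Delivery Phase}
Choose, by a rule known to all, a set $\mathcal R\subseteq[N]$ of size $n$ that contains $d_1,\ldots,d_K$. Every requested $l$-subfile can be written as $\overline W_{\mathcal B\cup\mathcal T}$, with $\emptyset\neq\mathcal B\subseteq\mathcal R$ and $\mathcal T\subseteq[N]\setminus\mathcal R$. We treat each $\mathcal T$ separately. Fix one, and let $r=l-|\mathcal T|\in[n]$. User $k$ needs $\overline W_{\mathcal B\cup\mathcal T}$ for the $\binom{n-1}{r-1}$ sets $\mathcal B\subseteq\mathcal R$ of size $r$ that contain $d_k$.

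\textit{Blocks.} Given an ordering $\pi=(\pi_1,\ldots,\pi_n)$ of $\mathcal R$, cover $\mathcal R$ by $\lceil n/r\rceil$ blocks of size $r$. The first block consists of the first $r$ entries, the second of the next $r$ entries, and so on. The last block consists of the last $r$ entries, and may overlap the preceding one. Let $\mathcal B_\pi(i)$ be the first block that contains $i$.

\textit{Packets.} Let
\begin{equation}
L\triangleq n!\Big/\binom{n-1}{r-1},
\end{equation}
which is an integer. Assign distinct elements $z_\pi$ of a field $\mathbb F_{2^w}$, $2^w\ge n!$, to the orderings. Cut each part $\overline W^{\mathcal A}_{\mathcal B\cup\mathcal T}$ into $L$ equal pieces, viewed as vectors over $\mathbb F_{2^w}$, and take them as the coefficients of a polynomial $f^{\mathcal A}_{\mathcal B}$ of degree less than $L$. The users in $\mathcal A$ know this polynomial. Therefore,
\begin{equation}
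P_{\mathcal B,\pi}\triangleq\big(f^{\mathcal A}_{\mathcal B}(z_\pi)\big)_{|\mathcal A|=t}
\end{equation}
is a packet of $F_l/L$ bits.

\textit{Steps.} There is one step for each of the $n!$ orderings. In step $\pi$, the server uses Lemma~\ref{lem:step} to deliver $P_{\mathcal B,\pi}$ with $\mathcal B=\mathcal B_\pi(d_k)$ to user $k$, for all $k\in[K]$.

\begin{Example}
Let $N=K=5$, $l=2$, $t=1$ and $d_k=k$. Then $\mathcal T=\emptyset$, $r=2$ and $L=30$. The ordering $(1,2,3,4,5)$ has blocks $\{1,2\}$, $\{3,4\}$ and $\{4,5\}$. In this step, users 1 and 2 obtain a packet of $\overline W_{\{1,2\}}$, users 3 and 4 a packet of $\overline W_{\{3,4\}}$, and user 5 a packet of $\overline W_{\{4,5\}}$. Over the 120 steps, each user collects 30 packets of each of its four $2$-subfiles. Since $\rho_1(3)=9/5$, the server sends $120\cdot\frac95\cdot\frac{F_2}{30}=36F_2/5$ bits.
\end{Example}

\subsection{Achievable Rate}

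The following theorem contains \cite[Theorem~1]{YG}, as Remark~\ref{rem:compare} explains.

\begin{Theorem}\label{thm:main}
Consider the system of Section~\ref{s:model} with any $N,K\ge1$, and let $\mathbf P$ be a cache allocation vector. Then the rate
\begin{equation}
R(\mathbf P)=\sum_{l=1}^N R_l(t_l)
\end{equation}
is achievable. Here, for integer $t\in[0:K]$,
\begin{equation}
R_l(t)=\min\{\alpha_l(t),m_l(t)\},
\end{equation}
where
\begin{align}
\alpha_l(t)&\triangleq\frac{F_l}{F}\sum_{s=\max\{l-n,0\}}^{\min\{l-1,N-n\}}\binom{N-n}{s}\binom{n-1}{l-s-1}\nonumber\\
&\hspace{3.2cm}\cdot\rho_t\Big(\Big\lceil\frac{n}{l-s}\Big\rceil\Big),\label{eq:alpha}\\
m_l(t)&\triangleq\frac{F_l}{F}\left[\binom Nl-\binom{N-n}{l}\right]\Big(1-\frac tK\Big).\label{eq:m}
\end{align}
For non-integer $t$, $R_l(t)$ is the lower convex envelope of these values.
\end{Theorem}

\begin{proof}
Fix $l$ and an integer $t$, and consider the delivery of Section~\ref{s:delivery} for one set $\mathcal T$.

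We first check decoding. Let $\mathcal B$ and $\mathcal B'$ be $r$-subsets of $\mathcal R$ that contain $d_k$. Some permutation $\sigma$ of $\mathcal R$ fixes $d_k$ and maps $\mathcal B$ onto $\mathcal B'$. Since blocks are defined by positions, applying $\sigma$ to the entries of $\pi$ is a bijection from the orderings with $\mathcal B_\pi(d_k)=\mathcal B$ to those with $\mathcal B_\pi(d_k)=\mathcal B'$. Hence $\mathcal B_\pi(d_k)$ takes each of its $\binom{n-1}{r-1}$ possible values for exactly $L$ orderings. For every $\mathcal B$ that it needs and every $\mathcal A$, user $k$ therefore learns $f^{\mathcal A}_{\mathcal B}$ at $L$ distinct points. It recovers $\overline W_{\mathcal B\cup\mathcal T}$ by interpolation.

Each step involves at most $\lceil n/r\rceil$ different packets. By Lemma~\ref{lem:step}, the $n!$ steps take at most
\[
n!\,\rho_t\big(\lceil n/r\rceil\big)\frac{F_l}{L}=\binom{n-1}{r-1}\rho_t\big(\lceil n/r\rceil\big)F_l
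\]
bits. There are $\binom{N-n}{s}$ sets $\mathcal T$ of size $s$, each with $r=l-s$. Summing over those with $1\le r\le n$ gives $\alpha_l(t)F$.

Alternatively, with the same placement, the server can deliver every $l$-subfile with $\mathcal S\cap\mathcal R\neq\emptyset$ to all the users, one subfile at a time. There are $\binom Nl-\binom{N-n}{l}$ such subfiles. By Lemma~\ref{lem:step} with $q=1$, each takes at most $(1-t/K)F_l$ bits, which gives $m_l(t)F$. The server uses the cheaper of the two deliveries.

Finally, a point of the lower convex envelope is a convex combination of points with integer $t$. Splitting each $l$-subfile in the corresponding proportions achieves it with $p_lF_l$ cached bits per subfile. Summing over $l$ gives $R(\mathbf P)$, and the caches suffice by \eqref{eq:capacity}.
\end{proof}

\begin{Remark}\label{rem:compare}
The rate in \cite[Theorem~1]{YG} is obtained by replacing $\lceil n/(l-s)\rceil$ with $\lceil n/(l-s)\rceil+1$ in \eqref{eq:alpha}. Since $\rho_t$ is nondecreasing, Theorem~\ref{thm:main} implies that result. Two points of notation should be noted. First, for $N<K$ only $s=0$ occurs, and the factor printed there as $\binom{N-K}{s}$ stands for $1$, as in the proof given there. Second, the printed $m_l$ has $\min\{N-K,0\}$ where its proof gives $\max\{N-K,0\}=N-n$. We have proved the latter, smaller expression, so both readings are covered.
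\end{Remark}

\begin{Remark}\label{rem:schedule}
Suppose that $N\le K$ and that $l$ divides $N$. A completed run of \cite[Algorithm~1]{YG} then partitions the $l$-subsets of $[N]$ into perfect matchings. That such a partition exists is Baranyai's theorem \cite{Baranyai}. The algorithm picks unused subsets at random, and can get stuck. For $N=6$ and $l=2$, its first three steps may use the nine pairs between $\{1,2,3\}$ and $\{4,5,6\}$. The remaining pairs form two triangles, which contain no perfect matching. Our proof uses neither the algorithm nor Baranyai's theorem. In exchange, it cuts each part into $L\le n!$ pieces and uses a field with at least $n!$ elements. Neither quantity depends on $F$.
\end{Remark}

\section{Numerical Results}

Table~\ref{tab} compares the two closed-form expressions for $N=K=10$ and $t=2$, when the library contains only $l$-subfiles, so that $M=2/l$. Theorem~\ref{thm:main} gives the smaller value for $2\le l\le5$. This is a comparison of formulas only: \cite[Remark~1]{YG} already notes that its formula can overestimate the rate of its scheme.

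\begin{table}[h]
\centering
\caption{Delivery rate multiplied by 45, for $N=K=10$ and $t=2$}
\label{tab}
\begin{tabular}{lcccccc}
\toprule
$l$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
\cite[Theorem~1]{YG} & 120 & 116 & 110 & 90 & 72 & 60\\
Theorem~\ref{thm:main} & 120 & 110 & 100 & 85 & 64 & 60\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We have given a short proof of the achievable rate of Yang and G\"und\"uz for centralized coded caching of correlated contents, with a slightly sharper expression. Once the subfiles are Reed--Solomon coded, a user only needs to meet each of its subfiles often enough, and running through all the orderings guarantees this by symmetry. The result concerns achievability in the limit of large files, and we make no claim that the rate is optimal.

\end{document}
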